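\documentclass[11pt,letterpaper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\L{\mathbb{L}}
\def\1{\mathbf{1}}
\def\rme{\mathrm{e}}
\def\rmi{\mathrm{i}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\limiteloi}{\xrightarrow[N\to\infty]{\mathcal D}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{An elementary proof of the central limit theorem for autocovariances with missing observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bahamonde, Doukhan and Moulines stated that Parzen's autocovariance estimator is asymptotically normal under strong mixing and under $\theta$-, $\kappa$- or $\lambda$-weak dependence. We give one short proof for the four cases. It uses variances of sums and characteristic functions, and quotes no limit theorem for dependent variables. The original statement needs two corrections: its variance formula is wrong, and some of the decay rates it allows are too slow. Our proof covers every one of those rates for which asymptotic normality is true, and a counterexample rules out all the others.
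\end{abstract}

\section{Introduction}

Sample autocovariances are the starting point of most time series analysis, and their limit law is needed to attach error bars to them. For a series with gaps, Parzen \cite{Par} proposed to view the data as a product $Y_i=C_iX_i$ of the signal and a modulating sequence, and to divide the empirical covariance of $Y$ by the corresponding empirical moment of $C$. Dunsmuir and Robinson \cite{DR} obtained the limit law for linear processes. The main result of Bahamonde, Doukhan and Moulines \cite[Theorem 1]{BDM} replaces linearity by strong mixing, or by one of three forms of the weak dependence of Doukhan and Louhichi \cite{DL}.

The argument of \cite{BDM} transfers weak dependence to the products $C_iC_{i+\ell}X_iX_{i+\ell}$ by a heredity lemma, and then appeals to a central limit theorem suited to each case. The same scheme appears in later work on sample autocovariances, such as \cite{CS}. The difficulty lies in the theorems invoked. Under strong mixing the relevant one is due to Doukhan, Massart and Rio \cite{DMR}. Under $\theta$-dependence it is that of Dedecker and Doukhan \cite{DD}, which rests on a quantile covariance inequality and a projective criterion. Under $\kappa$- and $\lambda$-dependence it is that of Doukhan and Wintenberger \cite{DW}, which requires a bound on moments of order $2+\delta$ of partial sums, proved by induction on dyadic scales. The Lindeberg step of that proof was streamlined in \cite{BDLR}, but the moment bound is still needed there. Another Lindeberg argument, for causal covariance conditions, is given by Neumann \cite{Neu}.

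The proof below dispenses with the heredity lemma, quantile functions, projective criteria and higher moments of sums. We truncate $X$ at a fixed level and use blocks of length $o(\sqrt N)$. A normalized block sum $B$ is then uniformly small. This makes a moment inequality unnecessary. It also makes the test function $\rme^{\rmi tB}-1$ small, which compensates for the large number of blocks. The type of dependence enters only through two exponents.

The individual devices are classical. Blocks are due to Bernstein \cite{Ber}, and reduction to bounded variables is used by Ibragimov \cite{Ibr}. Truncating a covariance at a level that depends on the lag underlies \cite{Rio} and \cite[Lemma 4.1]{DW}. The telescoping of characteristic functions is as in \cite[Lemma 3]{BDLR}. The closest precedent for our choice of scale is Bolthausen's proof for mixing fields \cite{Bol}, which combines a fixed truncation and neighbourhoods of size $o(\sqrt N)$ with Stein's method. Under mixing, truncation is also combined with blocks in \cite{MF,MP}. The reduction of the ratio to a sum follows \cite{DR,BDM}. Our contribution is to show that these devices alone settle all four cases, including the non-causal ones, and to determine exactly which of the rates in \cite{BDM} are sufficient.

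Section \ref{sec:not} fixes the notation. Section \ref{sec:lim} states the results and compares them with \cite{BDM}. The central limit theorem is proved in Section \ref{sec:proofs}, and the counterexamples are built in Section \ref{sec:ex}.

\section{Notations and main assumptions}
\label{sec:not}

Throughout, $X=(X_i)_{i\in\Z}$ and $C=(C_i)_{i\in\Z}$ are independent, strictly stationary real sequences. The sequence $C$ is non-negative and bounded, $\E X_0=0$, and $\E|X_0|^m<\infty$ for some $m>4$. Put $Y_i=C_iX_i$ and $\bar Y_N=N^{-1}\sum_{i=1}^NY_i$. For a fixed lag $\ell\ge0$, Parzen's estimator of $\gamma_X(\ell)=\E X_0X_\ell$ is
\[
\tilde\gamma_{X,N}(\ell)=\frac{\sum_{i=1}^{N-\ell}(Y_i-\bar Y_N)(Y_{i+\ell}-\bar Y_N)}{\sum_{i=1}^{N-\ell}C_iC_{i+\ell}},
\]
with the value $0$ if the denominator vanishes. We write $\nu(\ell)=\E C_0C_\ell$.

\subsection{Weak-dependence measures}

For a function $f$ of $u$ arguments, $\|f\|$ denotes the supremum norm, $\Lip f$ the Lipschitz constant for the $\ell^1$ distance, and $L(f)=u\Lip f$. The following is the definition of \cite{DL,BDM}, rescaled so that the test functions need not be bounded by $1$.

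\begin{Def}
A sequence $(U_i)$ is weakly dependent of type $\alpha$, $\theta$, $\kappa$ or $\lambda$, with coefficients $\epsilon_U(r)\downarrow0$, if
\begin{equation}\label{eq:wd}
\bigl|\Cov\bigl(f(U_{s_1},\dots,U_{s_u}),\,g(U_{t_1},\dots,U_{t_v})\bigr)\bigr|\le\Psi(f,g)\,\epsilon_U(r)
\end{equation}
whenever $f,g$ are bounded and Lipschitz and $s_1\le\dots\le s_u\le s_u+r\le t_1\le\dots\le t_v$. Here $\Psi$ is given by the table
\[
\begin{array}{c|l|c|c}
\text{type}&\Psi(f,g)&d&a\\ \hline
\alpha&\|f\|\,\|g\|&4&1\\
\theta&\|f\|\,L(g)&3&1\\
\kappa&L(f)L(g)&2&2\\
\lambda&L(f)\|g\|+\|f\|L(g)+L(f)L(g)&3&2
\end{array}
\]
\end{Def}

The last two columns define the exponents $d$ and $a$ used below. A strongly mixing sequence is of type $\alpha$, with four times its Rosenblatt coefficients.

We assume that $X$ and $C$ are of the same type. Then $W_i=(X_i,C_i)$ satisfies \eqref{eq:wd} with $\epsilon_W=\epsilon_X+\epsilon_C$, as noted in \cite{BDM}. To see this, let $F,G$ be the two variables in \eqref{eq:wd} and write
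\[
\Cov(F,G)=\E\Cov(F,G\mid C)+\Cov\bigl(\E(F\mid C),\E(G\mid C)\bigr).
\]
Freezing the $C$-arguments, or integrating out the $X$-arguments, increases neither $\|\cdot\|$ nor $L(\cdot)$. By independence, the two terms are therefore bounded by $\Psi(f,g)\epsilon_X(r)$ and $\Psi(f,g)\epsilon_C(r)$.

\section{Limit theorems}
\label{sec:lim}

\begin{theo}\label{th:clt}
For any of the four types, assume that
\begin{gather}
\sum_{r\ge1}r^{d/(m-4)}\epsilon_X(r)<\infty,\tag{A}\label{A}\\
\epsilon_X(r)+\epsilon_C(r)=o(r^{-a}).\tag{B}\label{B}
\end{gather}
Then, for every $\ell\ge0$,
\[
\sqrt N\,\nu(\ell)\bigl(\tilde\gamma_{X,N}(\ell)-\gamma_X(\ell)\bigr)\limiteloi\mathcal N(0,\sigma_\ell^2),
\]
where $\sigma_\ell^2$ is the sum of the absolutely convergent series
\begin{equation}\label{eq:sigma}
\sigma_\ell^2=\sum_{k\in\Z}\E(C_0C_\ell C_kC_{k+\ell})\Cov(X_0X_\ell,X_kX_{k+\ell}).
\end{equation}
\end{theo}

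\begin{rem}[The variance]
In terms of the fourth cumulants of $X$, the covariance in \eqref{eq:sigma} equals
\[
\kappa_4(\ell,k,k+\ell)+\gamma_X(k+\ell)\gamma_X(k-\ell)+\gamma_X^2(k).
\]
The formula printed in \cite{BDM} has $-\gamma_X^2(\ell)$ as its last term. For fully observed standard Gaussian white noise and $\ell=1$ it gives $0$, whereas the limiting variance is $1$.
\end{rem}

\begin{cor}\label{cor:joint}
The convergence in Theorem \ref{th:clt} holds jointly for finitely many lags. The limit is Gaussian, and its covariance for the lags $\ell,\ell'$ is
$\sum_{k\in\Z}\E(C_0C_\ell C_kC_{k+\ell'})\Cov(X_0X_\ell,X_kX_{k+\ell'})$.
\end{cor}

Condition \eqref{A} cannot be weakened.

\begin{theo}\label{th:sharp}
Fix $m>4$, one of the four types, and a sequence $\epsilon(r)\downarrow0$ with $\sum_r r^{d/(m-4)}\epsilon(r)=\infty$. There is a centered, strictly stationary sequence $X$ of that type, with $\E|X_0|^m<\infty$ and $\epsilon_X(r)=\mathcal O(\epsilon(r))$, such that for $C\equiv1$ the sequence $\sqrt N(\tilde\gamma_{X,N}(0)-\gamma_X(0))$ is not tight.
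\end{theo}

\begin{rem}[The rates in \cite{BDM}]
Theorem 1 of \cite{BDM} assumes that the coefficients of $X$ and $C$ are bounded by a sequence $\epsilon(r)\downarrow0$ satisfying, according to the type,
\begin{itemize}
\item[($\alpha$)] $\sum_r r^{1/(m-4)}\epsilon(r)<\infty$;
\item[($\theta$)] $\sum_r r^{1/(m-4)}\epsilon(r)^{(m-2)/(m-1)}<\infty$;
\item[($\kappa$)] $\epsilon(r)=\mathcal O(r^{-c})$ with $c>\frac m{m-2}\bigl(2+\frac1{m-2}\bigr)$;
\item[($\lambda$)] $\epsilon(r)=\mathcal O(r^{-c})$ with $c>\frac m{m-2}\bigl(4+\frac1{m-2}\bigr)$.
\end{itemize}
Each of these implies \eqref{B}. In the first two cases $\epsilon$ is monotone and summable, hence $o(1/r)$, and in the last two $c>2$. Thus, for every $m$ and every rate $\epsilon$ in this list, \emph{either Theorem \ref{th:clt} proves the asserted asymptotic normality, or Theorem \ref{th:sharp} disproves it}.

Both alternatives occur. For $m\ge5$, conditions ($\kappa$) and ($\lambda$) imply \eqref{A}, because $1+\frac2{m-4}<\frac{2m}{m-2}$ and $1+\frac3{m-4}\le4$. On the other hand, Theorem \ref{th:sharp} applies to $\epsilon(r)=r^{-1-d/(m-4)}$. This rate satisfies ($\alpha$), respectively ($\theta$), for every $m>4$. It satisfies ($\kappa$), respectively ($\lambda$), when $m$ is close to $4$: at $m=4.2$ the exponents are $11$ and $16$, while the thresholds are below $5$ and $9$.
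\end{rem}

\begin{rem}[The rates in the quoted theorems]
The products $X_iX_{i+\ell}$ have $m/2$ moments. For such variables \eqref{A} is the known strong mixing condition of \cite{DMR}. For type $\theta$ and rates $r^{-c}$ it reads $c>\frac{m-1}{m-4}$, which is what \cite{DD} and the heredity lemma give. For types $\kappa$ and $\lambda$, Theorem \ref{th:clt} needs $c>\max(2,1+\frac d{m-4})$. The theorems of \cite{DW} require exponents above $2+\frac2{m-4}$ and $4+\frac4{m-4}$, even before the loss due to heredity. These three papers also prove invariance principles, which we do not consider.
\end{rem}

\section{Technical results and proofs}
\label{sec:proofs}

The letter $K$ denotes a constant that may change from line to line. If $(U_i)$ is centered and stationary with summable covariances, and $I\subset\Z$ is finite, expanding the square gives
\begin{equation}\label{eq:var}
\E\Bigl(\sum_{i\in I}U_i\Bigr)^2\le|I|\sum_{k\in\Z}|\E U_0U_k|,\qquad
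\frac1p\,\E\Bigl(\sum_{i=1}^pU_i\Bigr)^2\xrightarrow[p\to\infty]{}\sum_{k\in\Z}\E U_0U_k .
\end{equation}

\subsection{A covariance bound}

For $1\le T\le\infty$, put $[x]_T=(-T)\vee(x\wedge T)$ and $P_i^T=[X_i]_T[X_{i+\ell}]_T$.

\begin{lem}\label{lem:cov}
Under \eqref{A}, $\displaystyle\sum_{k\in\Z}\,\sup_{1\le S,T\le\infty}|\Cov(P_0^S,P_k^T)|<\infty$ and $\displaystyle\sum_{k\in\Z}|\gamma_X(k)|<\infty$.
\end{lem}

\begin{proof}
The supremum is at most $\E X_0^4$ and is even in $k$, so it is enough to consider $k=\ell+r$ with $r\ge1$. Set $R=r^{1/(m-4)}\ge1$ and
\[
F=P_0^S,\qquad G=P_k^T,\qquad F'=P_0^{S\wedge R},\qquad G'=P_k^{T\wedge R}.
\]
The functions defining $F'$ and $G'$ have $\|\cdot\|\le R^2$ and $L(\cdot)\le2R$. The table gives $|\Cov(F',G')|\le KR^d\epsilon_X(r)$.

Let $M$ be the largest of $|X_0|,|X_\ell|,|X_k|,|X_{k+\ell}|$. Each of $|FG-F'G'|$, $|F-F'|$ and $|G-G'|$ is at most $2M^4\1_{M>R}$, whose expectation is at most $8\,\E(X_0^4\1_{|X_0|>R})$. The means of $F,G,F',G'$ are bounded by a constant. Hence, with $K$ independent of $r,S,T$,
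\[
|\Cov(F,G)|\le Kr^{d/(m-4)}\epsilon_X(r)+K\,\E\bigl(X_0^4\,\1_{r<|X_0|^{m-4}}\bigr).
\]
The first term is summable in $r$ by \eqref{A}, and the second sums to at most $K\E|X_0|^m$. The same lines apply to $F=X_0$, $G=X_k$, $F'=[X_0]_R$, $G'=[X_k]_R$, and give the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:clt}}

For $1\le T\le\infty$, define
\[
Z_i^T=C_iC_{i+\ell}\,(P_i^T-\E P_i^T),\qquad V_N^T=\frac1{\sqrt N}\sum_{i=1}^NZ_i^T,\qquad s_T^2=\sum_{k\in\Z}\E Z_0^TZ_k^T .
\]
Since $X$ and $C$ are independent, $Z^T$ is centered and stationary, and
\begin{equation}\label{eq:fact}
\E Z_0^SZ_k^T=\E(C_0C_\ell C_kC_{k+\ell})\Cov(P_0^S,P_k^T).
\end{equation}
By Lemma \ref{lem:cov}, one summable sequence in $k$ dominates \eqref{eq:fact} for all $S,T$. In particular $s_T^2$ is well defined and $s_\infty^2=\sigma_\ell^2$.

\paragraph{Step 1. For $T<\infty$, $V_N^T$ converges in law to $\mathcal N(0,s_T^2)$.}
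Fix $T$ and $t\in\R$; constants in this step may depend on both. By \eqref{B}, $N^{a/2}\epsilon_W(\lceil\eta^2\sqrt N\rceil)\to0$ for each fixed $\eta>0$. This remains true if $\eta=\eta_N\to0$ slowly enough. So $q=\lceil\eta_N^2\sqrt N\rceil$ and $p=\lceil\eta_N\sqrt N\rceil$ can be chosen with
\[
q\to\infty,\qquad q=o(p),\qquad p=o(\sqrt N),\qquad N^{a/2}\epsilon_W(q)\to0 .
\]
Let $n=\lfloor N/(p+q+\ell)\rfloor$, so that $np/N\to1$, and set
\[
B_j=\frac1{\sqrt N}\sum_{i=1}^pZ^T_{(j-1)(p+q+\ell)+i},\qquad 1\le j\le n .
\]
The blocks omit $o(N)$ indices. By \eqref{eq:var}, $V_N^T-\sum_jB_j\to0$ in $\L^2$ and $n\,\E B_1^2\to s_T^2$. Since $\E B_1=0$ and $|B_1|\le Kp/\sqrt N\to0$, Taylor's formula yields
\[
\bigl(\E\rme^{\rmi tB_1}\bigr)^n=\Bigl(1-\frac{t^2s_T^2+o(1)}{2n}\Bigr)^n\longrightarrow\rme^{-t^2s_T^2/2}.
\]

It remains to decouple the blocks. The variable $Z_i^T$ is a bounded Lipschitz function of $(W_i,W_{i+\ell})$, once the $C$-arguments are truncated at the bound of $C$. Consider
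\[
f_j=\rme^{\rmi t(B_1+\dots+B_{j-1})},\qquad g_j=\rme^{\rmi tB_j}-1 .
\]
These are functions of at most $N$ and at most $p+\ell$ of the $W_i$ respectively, and the two groups of indices are at distance at least $q$. Each $W_i$ enters at most two summands, so both functions have Lipschitz constant at most $K/\sqrt N$. Therefore
\[
\|f_j\|=1,\qquad L(f_j)\le K\sqrt N,\qquad \|g_j\|+L(g_j)\le Kp/\sqrt N ,
\]
and every row of the table gives $\Psi(f_j,g_j)\le KpN^{a/2-1}$. Telescoping, and applying \eqref{eq:wd} to real and imaginary parts, we get
\[
\Bigl|\E\rme^{\rmi t(B_1+\dots+B_n)}-\bigl(\E\rme^{\rmi tB_1}\bigr)^n\Bigr|
\le\sum_{j=2}^n|\E f_jg_j-\E f_j\,\E g_j|\le KN^{a/2}\epsilon_W(q)\longrightarrow0 .
\]

\paragraph{Step 2. Removing the truncation.}
As $T\to\infty$, $Z_k^T\to Z_k^\infty$ in $\L^2$ for each $k$, because $\E X_0^4<\infty$. The domination of \eqref{eq:fact} allows us to sum these limits over $k$. Thus $s_T^2\to\sigma_\ell^2$ and, by \eqref{eq:var},
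\[
\sup_N\E(V_N^\infty-V_N^T)^2\le\sum_{k\in\Z}\bigl|\E(Z_0^\infty-Z_0^T)(Z_k^\infty-Z_k^T)\bigr|\longrightarrow0 .
\]
Now $|\E\rme^{\rmi tV_N^\infty}-\E\rme^{\rmi tV_N^T}|\le|t|\,\E|V_N^\infty-V_N^T|$. Letting $N\to\infty$ and then $T\to\infty$ shows that $V_N^\infty$ converges in law to $\mathcal N(0,\sigma_\ell^2)$.

\paragraph{Step 3. The estimator.}
If $\nu(\ell)=0$, then $\sigma_\ell^2=0$ and there is nothing to prove, so assume $\nu(\ell)>0$. By \eqref{eq:wd} the covariances of $(C_iC_{i+\ell})_i$ tend to $0$. Hence $\hat\nu_N=N^{-1}\sum_{i=1}^{N-\ell}C_iC_{i+\ell}$ tends to $\nu(\ell)$ in $\L^2$. On the event $\hat\nu_N>0$,
\[
\sqrt N\,\hat\nu_N\bigl(\tilde\gamma_{X,N}(\ell)-\gamma_X(\ell)\bigr)
=\sqrt{1-\tfrac\ell N}\;V_{N-\ell}^\infty
+\frac1{\sqrt N}\Bigl\{(N-\ell)\bar Y_N^2-\bar Y_N\sum_{i=1}^{N-\ell}(Y_i+Y_{i+\ell})\Bigr\}.
\]
The sequence $Y$ is centered and $|\E Y_0Y_k|\le K|\gamma_X(k)|$. By Lemma \ref{lem:cov} and \eqref{eq:var}, a sum of at most $N$ consecutive $Y_i$ is $\mathcal O_\P(\sqrt N)$. The expression in braces is therefore $\mathcal O_\P(1)$, and Slutsky's lemma gives the theorem. \qed

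\subsection{Proof of Corollary \ref{cor:joint}}

Let $\ell$ be the largest of the lags. The proof of Lemma \ref{lem:cov} is unchanged if the two products are formed with any lags not exceeding $\ell$. Steps 1 and 2 therefore apply to any linear combination of the sequences $Z^T$ attached to the different lags. The Cram\'er--Wold device and Step 3, applied to each lag, conclude. \qed

\section{Examples}
\label{sec:ex}

This section is not needed for Theorem \ref{th:clt}. For partial sums of strongly mixing sequences, borderline counterexamples are known from \cite{DMR,Bra}. To treat all four types together we use a white noise whose square is a superposition of rectangular pulses, a variant of the standard infinite-source Poisson model.

\subsection{A white noise with Poisson volatility}

Let $m$, $d$ and $\epsilon$ be as in Theorem \ref{th:sharp}. Put $b=1/(m-4)$ and, for $j\ge1$,
\[
\delta_j=\epsilon(j)-\epsilon(j+1),\qquad x_j=j^{1+db}\delta_j,\qquad A_j=1+x_1+\dots+x_j .
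\]
Then $\sum_jx_j\ge\sum_j\delta_j\sum_{r\le j}r^{db}=\sum_rr^{db}\epsilon(r)=\infty$. By the Abel--Dini theorem, $\sum_jx_jA_j^{-z}$ diverges for $z=1$ and converges for $z>1$. Define
\[
\pi_j=j^{(d-4)b}\delta_j,\qquad w_j=j^{2b}A_j^{-1/2},\qquad \rho=\frac{4-d}2\in\{0,\tfrac12,1\}.
\]
We have $\pi_jw_j^{m/2}=x_jA_j^{-m/4}$, $j\pi_jw_j^2=x_j/A_j$ and $\pi_jw_j^\rho\le\delta_j$. Hence $0<\sum_j\pi_j\le\epsilon(1)$ and
\begin{equation}\label{eq:three}
\sum_j\pi_jw_j^{m/2}<\infty,\qquad\sum_jj\pi_jw_j^2=\infty,\qquad\sum_{j>r}\pi_jw_j^\rho\le\epsilon(r).
\end{equation}

Let $\Pi_{s,j}$, for $s\in\Z$ and $j\ge1$, be independent Poisson variables with means $\pi_j/j$. We regard $\Pi_{s,j}$ as the number of pulses of height $w_j$ on the interval $[s,s+j)$. With i.i.d.\ symmetric signs $\xi_i$ independent of $\Pi$, set
\[
H_i=\sum_{(s,j):\,s\le i<s+j}w_j\Pi_{s,j},\qquad X_i=\xi_i\sqrt{H_i}.
\]
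The variable $H_0$ is distributed as the sum of a Poisson number of i.i.d.\ heights, equal to $w_j$ with probability proportional to $\pi_j$. By \eqref{eq:three} and Minkowski's inequality, applied conditionally on that number, $\E|X_0|^m=\E H_0^{m/2}<\infty$. The sequence $X$ is strictly stationary, centered and uncorrelated.

\subsection{Proof of Theorem \ref{th:sharp}}

\paragraph{The dependence coefficients.}
Let $F=f(X_{s_1},\dots,X_{s_u})$ and $G=g(X_{t_1},\dots,X_{t_v})$, where $s_u=0$ and $t_1\ge r$. For $r=0$, the Cauchy--Schwarz inequality gives \eqref{eq:wd} with a finite constant, so let $r\ge1$.

Call a pulse \emph{shared} if it covers both $0$ and $r$. Let $\mathcal S$ be the $\sigma$-field generated by the counts of shared pulses, and $\Delta$ their total height. Let $F^\circ,G^\circ$ be the values of $F,G$ when the shared pulses are deleted; they are independent of $\mathcal S$. Given $\mathcal S$, the variables $F$ and $G$ are independent. Therefore
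\[
\Cov(F,G)=\Cov(\phi,\chi),\qquad\phi=\E(F-F^\circ\mid\mathcal S),\quad\chi=\E(G-G^\circ\mid\mathcal S).
\]
The deletion changes each $X_i$ by at most $\sqrt\Delta$, so
\[
|\phi|\le\min\bigl(2\|f\|\1_{\Delta>0},\,L(f)\sqrt\Delta\bigr),\qquad
|\chi|\le\min\bigl(2\|g\|\1_{\Delta>0},\,L(g)\sqrt\Delta\bigr).
\]
Bound $|\Cov(\phi,\chi)|$ by $\|\phi\|_2\|\chi\|_2$ for types $\alpha$ and $\kappa$, and by $2\|\phi\|_\infty\|\chi\|_1$ for types $\theta$ and $\lambda$. In every case
\[
|\Cov(F,G)|\le4\Psi(f,g)\,\E(\Delta^\rho\1_{\Delta>0}).
\]
Since $0\le\rho\le1$, the variable $\Delta^\rho\1_{\Delta>0}$ is at most the sum of $w_j^\rho$ over the shared pulses. A shared pulse has length $j>r$ and at most $j$ possible positions. The expectation is thus at most $\sum_{j>r}\pi_jw_j^\rho$, and by \eqref{eq:three} we may take $\epsilon_X(r)=4\epsilon(r)$. For type $\alpha$ the argument applies to all bounded measurable $f,g$, so it also bounds the Rosenblatt coefficients.

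\paragraph{Failure of tightness.}
For $C\equiv1$ we have $\tilde\gamma_{X,N}(0)=N^{-1}\sum_{i=1}^NH_i-\bar Y_N^2$, and $\E\bar Y_N^2=\E X_0^2/N$. It suffices to show that $Q_N=N^{-1/2}\sum_{i=1}^N(H_i-\E H_i)$ is not tight.

Up to an additive constant, $Q_N$ is a linear combination of the independent variables $\Pi_{s,j}$. Fix $J$. In the product giving the characteristic function, keep only the factors with $j\le J$ and $1\le s\le N-j+1$, and bound the modulus of the others by $1$. For $N\ge J$ this gives
\[
|\E\rme^{\rmi tQ_N}|\le\exp\Bigl\{-\sum_{j\le J}(N-j+1)\frac{\pi_j}j\Bigl(1-\cos\frac{tjw_j}{\sqrt N}\Bigr)\Bigr\}
\xrightarrow[N\to\infty]{}\exp\Bigl\{-\frac{t^2}2\sum_{j\le J}j\pi_jw_j^2\Bigr\}.
\]
Letting $J\to\infty$ and using \eqref{eq:three}, we obtain $\E\rme^{\rmi tQ_N}\to0$ for every $t\ne0$. Hence no subsequence of $(Q_N)$ converges in law. \qed

\end{document}
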